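# Event-Triggered ALOHA Outperforms Every Time-Triggered Schedule for Neighbor Tracking on Sparse Random Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a heavily loaded all-to-all network, time-triggered control with TDMA is known to outperform event-triggered control with ALOHA. We show that the topology can reverse this ranking. Our agents track the Brownian signals of their neighbors by holding the last received sample. Packets collide at the receivers and are not relayed. Suppose that links are present independently with probabilities at most 1/4, and that all agents have the same large expected degree. Then, at every fixed network load and with high probability, an explicit event-triggered rule with slotted ALOHA outperforms every time-triggered schedule, including those designed for the given graph. We determine the optimal time-triggered cost in the limit of small link probabilities. In that limit, event triggering achieves a lower cost with a third of the load. These comparisons carry over to linear-quadratic consensus with sufficiently small gain. On Erdős–Rényi graphs, as first the number of agents and then the degree grows, we also prove that ALOHA with a suitable local trigger tracks as well as a central scheduler that knows the graph and all signals.

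*Keywords:* Event-triggered control, multi-agent systems, medium access control, random graphs, consensus.

## 1. Introduction

Åström and Bernhardsson (2002) showed that a noisy integrator under event-triggered control (ETC) needs a third of the samples that time-triggered control (TTC) needs for the same variance. Whether this saving survives on a shared medium is a separate question. Packets sent at unpredictable times collide, whereas periodic packets can be interleaved by time division multiple access (TDMA).

Rabi and Johansson (2009) and Blind and Allgöwer (2013) quantified how losses erode the saving for independent control loops. Meister, Dürr and Allgöwer (2023) carried the comparison over to consensus on an all-to-all network. They found that TTC with TDMA outperforms level triggering with pure ALOHA at high loads, and at all loads if there are many agents. They named slotted ALOHA and more general topologies as the next questions. Meister, Aurzada, Lifshits and Allgöwer (2024) treat general graphs, but with ideal communication.

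Work on remote estimation also finds a large benefit of scheduling within one collision domain (Kaul and Yates, 2017; Chen et al., 2020). On graphs, Zou et al. (2026) optimize ALOHA access probabilities for the age of information between neighbors, and Chen et al. (2026) learn decentralized policies for a model with relaying. To decide between TTC and ETC on a graph, however, one needs a lower bound for all schedules, including aperiodic ones and those that accept some collisions.

We provide such a bound and obtain three results for random graphs with large expected degree $d$ and link probabilities at most $\theta$.

1. As $\theta\to0$, the optimal normalized TTC cost at network load at most $\rho$ is $\min_{0<G\le\rho}(e^G-\frac12)/G$. Periodic sampling with slotted ALOHA attains this value, so knowledge of the graph brings no gain (Theorems 1 and 2).
2. For $\theta\le1/4$, an explicit ETC rule outperforms all TTC schedules at every fixed load. For small $\theta$ it does so with a third of the load (Corollary 1). The same holds in a consensus loop with small gain (Theorem 4).
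3. On Erdős–Rényi graphs, with $N\to\infty$ and then $d\to\infty$, ALOHA with a local trigger is optimal among all slotted protocols. Acknowledgments, reservations and central state-aware scheduling yield no gain in this limit (Theorem 3).

In the model of Meister, Dürr and Allgöwer (2023), one packet resets the whole system because everyone hears it. Here a packet only updates the copies of the sender's state held by the neighbors who receive it, and we measure the error of these copies. The role of this distinction on ideal networks is discussed by Meister, Antunes and Allgöwer (2024).

Two of our methods have precedents. Union bounds over all schedules of a random radio network go back to Alon et al. (1991); see also Ghaffari et al. (2012). Imitating a central controller through its empirical distribution is an idea from mean-field control, see Lacker (2017).

Section 2 introduces the setup. Section 3 derives the costs of TTC and ETC, and Section 4 treats arbitrary protocols. Section 5 compares the costs, and Section 6 concludes.

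## 2. Setup and Problem Formulation

Consider $N$ agents on an undirected graph with neighbor sets $\mathcal N_i$, degrees $D_i$ and Laplacian $L$. A *link* is an ordered pair $(i,j)$ of neighbors, with receiver $i$ and sender $j$. Agent $j$ observes a standard Brownian motion $v_j$, and these motions are independent.

**Assumption 1.** The graph is drawn once and then fixed. Each edge $\{i,j\}$ is present independently with probability $\pi_{ij}\le\theta$, and $\sum_{j\ne i}\pi_{ij}=d\in\mathbb N$ for all $i$.

The Erdős–Rényi graph has $\pi_{ij}=d/(N-1)$. The assumption also covers geometric models, such as a grid on a torus in which each pair within radio range is unobstructed with probability $\theta$. *With high probability* (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly in $N$ and $\pi$.

**Assumption 2.** Time is divided into slots of length $\tau$. A packet occupies one slot, contains only the sender's value at the start of the slot, and is delivered at its end.

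**Assumption 3.** Agent $i$ receives a packet from $j\in\mathcal N_i$ if and only if neither $i$ nor another neighbor of $i$ transmits in that slot.

By Brownian scaling we set $\tau=1/d$, which normalizes all costs by $d\tau$. Let $\hat v_{ij}(t)$ be the last value that $i$ has received from $j$, initially $v_j(0)=0$. Let $A_{ij}(t)$ be the age of that sample, and let $e_{ij}=v_j-\hat v_{ij}$. For a fixed graph, the cost is

$$
J=\limsup_{M\to\infty}\frac1{NdM}\int_0^M\sum_{i}\sum_{j\in\mathcal N_i}\mathbb E[e_{ij}(t)^2]\,dt .
$$

The *network load* is the limit superior of the expected number of packets per agent and unit time. It equals the mean number of packets that $d$ agents send in one slot.

A *policy* selects the transmitters of each slot causally. It may use the graph, the past of all signals, and independent randomness. We single out two classes.

- A *TTC policy* has a schedule that is independent of the signals. It may depend on the graph in any way.
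- In an *ALOHA policy*, every agent applies the same causal rule to its own signal, a private random seed and a seed shared in advance. The rule uses neither the graph nor any feedback from the channel.

Our results involve the functions

$$
\Psi(\rho)=\min_{0<G\le\rho}\frac{e^G-\frac12}{G},\qquad
\Phi(\rho)=\min_{0<G\le\rho}\frac{\varphi(G)}{G},
$$

where

$$
\varphi(G)=\frac{1+6p+p^2}{6(1-p^2)},\qquad p=1-e^{-G}.
$$

The letter $C$ denotes constants that may change from line to line, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$.

## 3. Cost Analysis for Triggering Schemes

### 3.1 General Tools

We use two facts about independent Bernoulli variables.

**Fact 1** (Warnke, 2016). *Suppose their means sum to at most $\mu$, and $F$ changes by at most $c$ when one variable is flipped. Then*

$$
\mathbb P(|F-\mathbb EF|\ge a)\le2\exp\Big(-\frac{a^2}{2c^2\mu+2ca/3}\Big).
$$

We always take $\mu=Nd$, $c=O(d^{1/4})$ and $a=Nd^{9/10}$. The bound is then $\exp(-\Omega(Nd^{3/10}))$, which permits a union bound over $\exp(O(Nd^{1/4}\log d))$ functions.

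**Fact 2** (Harris, 1960). *The probability of an intersection of increasing events is at least the product of their probabilities.*

A *window* of length $H\in\mathbb N$ consists of $W=Hd$ slots. A schedule on a window assigns a set $S_j$ of slots to each agent. We call $j$ *light* if $|S_j|\le d^{1/4}$, and *heavy* otherwise.

### 3.2 Time-Triggered Control

**Theorem 1.** *Fix $\rho,\varepsilon>0$ and $\theta\in(0,1]$, and put $c_\theta=2e^\theta-1$. Under Assumptions 1–3, w.h.p. every TTC policy with load at most $\rho$ satisfies*

$$
J\ge\Psi(\rho)/c_\theta-\varepsilon .
$$

*More precisely, for some $H$ depending only on $\rho,\varepsilon,\theta$, w.h.p. all these policies satisfy*

$$
\liminf_{M\to\infty}\frac1{NdM}\int_0^M\sum_i\sum_{j\in\mathcal N_i}\mathbb E[\min\{A_{ij}(t),H\}]\,dt\ge\frac{\Psi(\rho)}{c_\theta}-\varepsilon. \tag{1}
$$

*Proof.* Under TTC we have $\mathbb E[e_{ij}^2]=\mathbb E[A_{ij}]$, so it suffices to prove (1).

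*Step 1: concentration for all schedules.* Fix a schedule on one window, and let $\Lambda$ be its set of light agents. We make four changes, none of which increases the age on a link with a light sender:

- The packets of heavy agents are deleted.
- Agents may receive while transmitting.
- Delivery is instantaneous.
- All ages are zero at the start of the window.

Let $f_{ij}\in[0,H]$ be the resulting time average of the age, and put $F=\sum_{j\in\Lambda}\sum_{i\in\mathcal N_j}f_{ij}$.

Adding an edge $\{i,l\}$ creates at most two terms of $F$. It also destroys at most one reception at $i$ per slot used by $l$, and vice versa. Hence $F$ changes by at most $4Hd^{1/4}$. There are $\exp(O(Nd^{1/4}\log d))$ choices of $\Lambda$ and $(S_j)_{j\in\Lambda}$. By Fact 1, w.h.p.

$$
F\ge\mathbb EF-Nd^{9/10}\quad\text{for all schedules}, \tag{2}
$$

where the expectation is over the graph with the schedule held fixed.

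*Step 2: one link.* Define

$$
G_{in}=\sum_{l\in\Lambda:\,n\in S_l}\pi_{il},\qquad q_{in}=\min\{1,e^{\theta-G_{in}}\}.
$$

Condition on the edge $\{i,j\}$, where $j\in\Lambda$. The loss at $i$ of the packet that $j$ sends in slot $n$ is an increasing event in the other edges. Its probability is at least $1-q_{in}$. By Fact 2, the expected age at time $t$ is at least

$$
z(t)=\int_0^t\prod_{n\in S_j:\ s<n/d\le t}(1-q_{in})\,ds .
$$

This function has slope one and is multiplied by $1-q_{in}$ at each transmission.

For $\lambda>0$ let $V(z)=\lambda z-z^2/2\le\lambda^2/2$. Between transmissions, $V(z(t))$ has derivative $\lambda-z(t)$. At a transmission with $q=q_{in}$ it decreases by

$$
\lambda qz-\frac{q(2-q)}2z^2\le\frac{\lambda^2}{2}\,\frac q{2-q}\le\frac{\lambda^2}{2}\,\frac{c_\theta}{2e^{G_{in}}-1}.
$$

The last step holds because $(2e^G-1)/(2e^{\max\{G-\theta,0\}}-1)$ is largest at $G=\theta$. Therefore

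$$
\frac1H\int_0^Hz\,dt\ge\lambda-\frac{\lambda^2}{2H}-\frac{\lambda^2c_\theta}{2H}\sum_{n\in S_j}\frac1{2e^{G_{in}}-1}. \tag{3}
$$

*Step 3: averaging.* Let $h(G)=2e^G-1$ and $g(G)=G/h(G)$. The numerator of $g'$ is $h-Gh'=2e^G(1-G)-1$. It is decreasing and vanishes at $G_*\approx0.768$. On $[0,G_*]$,

$$
g''=-\frac{Ghh''+2h'(h-Gh')}{h^3}<0 .
$$

Thus $\hat g(G)=g(\min\{G,G_*\})$ is a concave nondecreasing majorant of $g$, and $\hat g=1/(2\Psi)$.

Let $r$ be the number of packets in the window divided by $NH$. The average of $G_{in}$ over $i$ and $n$ is at most $r$, and at most $NHrd^{-1/4}$ agents are heavy. Multiply (3) by $\pi_{ij}$ and sum over $i$ and $j\in\Lambda$. Jensen's inequality gives

$$
\frac{\mathbb EF}{Nd}\ge\lambda(1-Hrd^{-1/4})-\frac{\lambda^2}{2H}-\frac{\lambda^2c_\theta}2\hat g(r).
$$

The right side is convex and nonincreasing in $r$. On a graph satisfying (2), we may therefore average over consecutive windows and over the randomness of the policy, and replace $r$ by $\rho$ in the limit. Choosing $\lambda=1/(c_\theta\hat g(\rho))$, then $H$ large, and then $d$ large yields (1). ∎

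**Remark 1.** Theorem 1 also holds for unslotted schedules in which overlapping packets collide. Rounding all start times up to slot boundaries creates no new overlap. With the instantaneous delivery of Step 1, it increases no age.

### 3.3 Event-Triggered Control

Group the slots into frames of $\ell=\lceil\sqrt d\rceil$ slots, of duration $\delta=\ell/d$. An agent that is *active* in a frame sends one packet, in a uniformly chosen slot of that frame.

Fix $G>0$, and put $p=1-e^{-G}$ and $\Delta^2=1/(G(1-p^2))$. Agent $j$ maintains a variable $y_j$ with $dy_j=dv_j$. At the start of each frame it applies the rule

$$
\text{if }|y_j|\ge\Delta,\text{ be active and replace }y_j\text{ by }p\,y_j . \tag{4}
$$

The variable $y_j$ estimates the mean error among the neighbors, of whom a fraction $p$ miss each packet. Triggering on the error suspected at the neighbors is also used in vehicular networks (Huang et al., 2010).

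At frame starts, $y_j$ is a Markov chain with Gaussian noise that contracts outside $[-\Delta,\Delta]$. It has a unique stationary law, which is symmetric and has all moments. We draw $y_j(0)$ from this law. For the analysis, we extend stationary processes to negative times.

**Lemma 1.** *Let the activity sequences of the agents be stationary, independent and identically distributed, with load $\rho_d\to G$. Consider a link whose receiver has degree $D$, and condition on the sender's signal, activity and slots. Let $K$ be the number of consecutive losses counted backwards from a given packet, with $K=0$ if that packet is received. Then, uniformly in the conditioning,*

*(a) $\mathbb P(K=r)\to(1-p)p^r$ as $d\to\infty$, uniformly for $|D-d|\le d^{2/3}$;*

*(b) $\mathbb P(K\ge r)\le Ce^{CD/d}(r+1)^{-4}$ for all $D$.*

*Proof.* There are $D$ independent potential interferers, including the receiver. Each uses a given slot with probability $\rho_d/d$. It uses two given slots in different frames with probability at most $\rho_d/(d\ell)$. Hence any $r$ given packets are all received with probability

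$$
\big(1-(r\rho_d+o(1))/d\big)^D\to e^{-rG}.
$$

Inclusion–exclusion gives (a).

Given all activities, packets in different frames are lost independently. The success probability in a frame is $Y=(1-1/\ell)^Z$, where $Z$ is binomial with parameters $D$ and $\delta\rho_d$. For $r\ge1$, Hölder's inequality gives

$$
\mathbb P(K\ge r)\le\mathbb E[(1-Y)^r]\le24r^{-4}\,\mathbb E[Y^{-4}].
$$

Finally, $\mathbb E[Y^{-4}]\le\exp\big(D\delta\rho_d((1-1/\ell)^{-4}-1)\big)\le e^{CD/d}$. ∎

**Theorem 2.** *Fix $\rho,\varepsilon>0$. Under Assumptions 1–3 and for large $d$, there are ALOHA policies with load at most $\rho$, depending only on $d,\rho,\varepsilon$, such that w.h.p.*

*(a) $J\le\Phi(\rho)+\varepsilon$ for a policy of the form (4);*

*(b) $J\le\Psi(\rho)+\varepsilon$ for a TTC policy.*

*Proof.* Consider one sender under (4), conditioned on being active at time $\sigma_0=0$. Let $\sigma_k$ be its activation times, $T=\sigma_1-\sigma_0$, and $Y_k$ the value of $y$ just before its $k$-th contraction. The sequence of cycles is stationary. From any state, an activation occurs within two time units with probability bounded away from zero. Hence $T$ has exponential tails, uniformly in $d$.

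The overshoot $o_k=|Y_k|-\Delta$ satisfies $0\le o_k\le p\,o_{k-1}+|\xi_k|$, where $\xi_k$ is the increment of $v$ over the frame before $\sigma_k$. Summing over all frames of a cycle gives $\mathbb E[\xi_k^4]\le3\delta\,\mathbb E[T]$. Thus $|Y_k|\to\Delta$ in $L^4$. Optional stopping yields

$$
\mathbb E[T]\to(1-p^2)\Delta^2=\frac1G,\qquad
\mathbb E\int_0^Ty^2\,dt\to\frac{(1-p^4)\Delta^4}6. \tag{5}
$$

In particular, the load tends to $G$.

The cost of a link whose receiver has degree $D$ is

$$
c(D)=\frac1{\mathbb E[T]}\,\mathbb E\int_0^Te^2\,dt .
$$

The initial condition does not affect it, because the time to the first reception has exponential tails. On $[\delta,T)$, the error equals $v(t)-v(\sigma_{-K})$ up to an increment of $v$ over at most one frame after $\sigma_{-K}$. Since $v(\sigma_k)-v(\sigma_{k-1})=Y_k-pY_{k-1}$, we have

$$
\mathbb E\int_0^T(v(t)-v(\sigma_{-r}))^2dt\le C(r+1)^2 .
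$$

Lemma 1(b) now gives $c(D)\le Ce^{CD/d}$. For $|D-d|\le d^{2/3}$, it also shows that the first frame and the increment after $\sigma_{-K}$ contribute $o(1)$. For these $D$, Lemma 1(a) and dominated convergence give

$$
\mathbb E\int_0^Te^2dt=\mathbb E\int_0^T\sum_{r\ge0}(1-p)p^r\big(v(t)-v(\sigma_{-r})\big)^2dt+o(1). \tag{6}
$$

Under the weights $(1-p)p^r$, the differences $v(t)-v(\sigma_{-r})$ have mean $y(t)$, by (4). Their variance $w_0$ is constant on the cycle and obeys

$$
w_k=p\,w_{k-1}+p(1-p)Y_k^2 .
$$

So $w_0\to p\Delta^2$ in $L^2$. The integrand in (6) is $y^2+w_0$, and (5) gives

$$
c(D)\to\frac{(1+p^2)\Delta^2}6+p\Delta^2=\frac{\varphi(G)}G .
$$

Each $D_i$ is a sum of independent indicators with mean $d$. Hence $\mathbb P(|D_i-d|>d^{2/3})\to0$, and $\mathbb E[e^{CD_i/d}]$ stays bounded for each $C$. It follows that $J=\sum_iD_ic(D_i)/(Nd)$ tends to $\varphi(G)/G$ in mean, uniformly in $N$ and $\pi$. A nearly optimal $G<\rho$ proves (a).

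For (b), let each agent be active in every $\lceil1/(G\delta)\rceil$-th frame, with a uniform random phase. The same argument leads to (6), and now

$$
c(D)\to\frac1G\Big(\frac12+\frac p{1-p}\Big)=\frac{e^G-\frac12}G. \qquad\blacksquare
$$

Since $c_\theta\to1$ as $\theta\to0$, Theorems 1 and 2(b) identify $\Psi$ as the optimal TTC cost in this limit. It is the familiar TTC formula for independent losses, evaluated at the loss probability of slotted ALOHA.

## 4. Medium Access Control Protocols

We now admit all policies and restrict the topology to Erdős–Rényi graphs, with $\pi=d/(N-1)$. The argument of Theorem 1 no longer applies. When the schedule depends on the signals, an additional reception can increase the later error, so correlated losses might help the scheduler. We therefore determine the joint distribution of the losses and then show that ALOHA can reproduce it.

### 4.1 Losses under Arbitrary Schedules

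For a set $Q$ of slots, let $\omega(Q)$ be the fraction of agents that transmit in some slot of $Q$. For $Q\subseteq S_j$, let $X_j(Q)$ be the number of neighbors of $j$ that receive all of its packets in $Q$. In particular, $X_j(\emptyset)=D_j$.

**Lemma 2.** *Fix $H\in\mathbb N$ and $\beta>0$, and let $d$ be sufficiently large. With probability tending to one as $N\to\infty$, the Erdős–Rényi graph has the following property. For every schedule on $Hd$ slots with at most $Nd^{1/8}$ packets, and all $Q_j\subseteq S_j$,*

$$
\sum_j\big|X_j(Q_j)-d\,e^{-d\omega(Q_j)}\big|\le\beta Nd .
$$

*Proof.* Here $o(\cdot)$ refers to $N\to\infty$ followed by $d\to\infty$. The law of large numbers for the degrees gives $\sum_j|D_j-d|=o(Nd)$. Hence any $o(N)$ agents have total degree $o(Nd)$.

For a set $U$ of agents, let $n(U)$ count the agents outside $U$ with no neighbor in $U$. We claim that, simultaneously for all $U$,

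$$
n(U)=N(1-\pi)^{|U|}+o(N). \tag{7}
$$

The variable $n(U)$ is binomial. By Hoeffding's inequality, it deviates from its mean by more than $Nd^{-1/8}$ with probability at most $2\exp(-2Nd^{-1/4})$. There are $\exp(O(Nd^{-1/2}\log d))$ sets with $|U|\le N/\sqrt d$, so (7) holds for these. Both $n(U)$ and $N(1-\pi)^{|U|}$ decrease as $U$ grows and are $o(N)$ at size $\lfloor N/\sqrt d\rfloor$. This proves (7) for larger sets too.

Now fix a schedule, sets $Q_j$ and signs $s_j\in\{\pm1\}$. There are $\exp(O(Nd^{1/8}\log d))$ such choices. The set $\mathcal H$ of heavy agents has size at most $Nd^{-1/8}$. For light $j$, let $X'_j$ count only the light neighbors in $X_j(Q_j)$, and put $F=\sum_{j\notin\mathcal H}s_jX_j'$.

Condition on all edges that meet $\mathcal H$. As in Theorem 1, flipping any other edge changes $F$ by at most $4d^{1/4}$. By Fact 1 and a union bound, $F$ is within $Nd^{9/10}$ of its conditional mean for all choices simultaneously.

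Let $U_j$ be the set of agents other than $j$ that transmit in $Q_j$, and let $k_j=|U_j\setminus\mathcal H|$. The conditional mean of $X'_j$ is

$$
\pi(1-\pi)^{k_j}\big(n(U_j\cap\mathcal H)+O(|\mathcal H|+k_j+1)\big).
$$

By (7) and $\pi k(1-\pi)^k\le1$, this equals $d\,e^{-d\omega(Q_j)}+o(d)$, uniformly in all choices. Now take $s_j$ to be the sign of $X_j'-d\,e^{-d\omega(Q_j)}$. The omitted terms and links involve heavy agents and contribute $o(Nd)$. ∎

### 4.2 Optimality of ALOHA

**Theorem 3.** *Fix $\rho,\varepsilon>0$ and let $d$ be sufficiently large. There is an ALOHA policy with load at most $\rho$, depending only on $d,\rho,\varepsilon$, with the following property. On the Erdős–Rényi graph under Assumptions 2 and 3, with probability tending to one as $N\to\infty$, its cost is at most*

$$
\varepsilon+\inf\{J:\text{policies with load at most }\rho\}.
$$

*Proof.* Under an ALOHA policy, the cost of a link is a function $c(D)$ of the receiver's degree. Put $\bar J=\mathbb E[Dc(D)]/d$, where $D$ is Poisson with mean $d$. The degree frequencies converge to the Poisson probabilities, and $\mathbb P(D_i=k)\le d^k/k!$. So if $\bar J<\infty$, then

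$$
J\le\frac1{Nd}\sum_iD_ic(D_i)\to\bar J\quad\text{in probability as }N\to\infty .
$$

Let $J_A$ be the infimum of $\bar J$ over ALOHA policies with load at most $\rho$. The proof of Theorem 2 shows that $J_A\le\Phi(\rho)+1$ for large $d$.

Fix a small $\eta>0$. Take a graph satisfying Lemma 2 for the finitely many window lengths used below. Take any policy on it with load at most $\rho$ and cost $J\le\Phi(\rho)+1$. It suffices to show that $J_A\le J+C\eta$, where constants $C$ depend only on $\rho$. All parameters below, except a horizon $m$ and the choice of $H$ from a fixed finite set, are independent of this policy.

*Step 1: bounded cost implies bounded age.* Pick a link and a slot $n\in\{1,\dots,m\}$ uniformly at random. Let $e$ and $A$ be the error and the age at time $n/d$. Within a slot, the mean-square error exceeds its initial value by $1/(2d)$ on average. There are $(1+o(1))Nd$ links. Hence $\mathbb E[e^2]\le J+\eta$ for large $m$.

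The sampling times of successive received packets, truncated at $m/d$, are stopping times. Let $T$ be the gap between two of them, and let $B$ be the increment of the signal since the first. Itô's formula for $tB_t^2$ and $B_t^4$ gives

$$
\tfrac12\mathbb E[T^2]\le\mathbb E[TB_T^2],\qquad \mathbb E[B_T^4]=6\,\mathbb E\int_0^TB_t^2dt .
$$

By Cauchy–Schwarz, $\mathbb E[T^2]\le24\,\mathbb E\int_0^TB_t^2dt$. The ages at the slot ends within the gap sum to at most $dT^2$. Also, $B^2$ is a submartingale on each slot. Summing over the gaps gives

$$
\mathbb E[A]\le24\,\mathbb E[e^2]\le C. \tag{8}
$$

*Step 2: choosing a window.* We have $\sum_{k\ge1}2^{-k}\min\{A,2^k\}^2\le4A$, whereas $\sum1/k$ diverges. Fix a large $k_0=k_0(\eta,\rho)$. By (8), there is $k_1=k_1(\eta,\rho)$ such that some $H=2^k$ with $k_0\le k\le k_1$ satisfies

$$
\frac kH\,\mathbb E[\min\{A,H\}^2]\le\eta. \tag{9}
$$

Place a window of $W=Hd$ slots at a uniform position in $\{1,\dots,m-W\}$, and number its slots from zero. For large $m$, the mean of a nonnegative quantity at any fixed offset in the window is at most $1+\eta$ times its mean at slot $n$.

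For the random link, let $R$ be the set of slots in the window with a reception. Let $B_s$ be the sender's increment over the first $s$ slots. Define

$$
I_s=\mathbf 1\{R\cap[0,s)=\emptyset\},\qquad
\tilde e_s=B_s-B_{\max((R\cap[0,s))\cup\{0\})}.
$$

If $e_0$ is the error at the start of the window, the error after $s$ slots is

$$
e_s=\tilde e_s+I_se_0. \tag{10}
$$

We claim that

$$
\frac1W\sum_{s<W}\mathbb E[\tilde e_s^2]\le J+C\eta,\qquad
\mathbb E[I_W]\le\frac1W\sum_{s<W}\mathbb E[I_s]\le\frac CH,\qquad
\mathbb E[\tilde e_W^2]\le C\sqrt H. \tag{11}
$$

If $I_s=1$, the age at offset $s$ exceeds $s/d$. The middle bound therefore follows from (8) and the monotonicity of $I_s$. Next, $\tilde e_s^2\le e_s^2+I_sB_s^2$, and Cauchy–Schwarz gives the last bound. For the first, write $B_s^2=(s/d)\chi^2$ with $\chi$ standard normal. Since $\mathbb E[(\chi^2-8k)_+]\le6e^{-2k}$,

$$
\frac1W\sum_{s<W}\mathbb E[I_sB_s^2]\le\frac{Ck}H\,\mathbb E[\min\{A,H\}^2]+6He^{-2k}\le C\eta ,
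$$

by (9) and the choice of $k_0$. This proves (11).

*Step 3: imitating the scheduler.* Fix $\gamma>0$, small in terms of $\eta$ and $k_1$. Quantize the increments over single slots into finitely many cells. Choose the cells so fine that the maximal distance between $B$ and its quantized version has $L^4$-norm at most $\gamma$.

The *type* of an agent lists its decision and its quantized increment for each slot of the window, in temporal order. Let $\nu$ be the empirical distribution of the $N$ types under the given policy. It is a random measure on a finite set that does not depend on $N$.

Each value of $\nu$ defines a causal rule for one agent. After its own history $h$, the agent takes decision $a$ with probability $\nu(h,a)/\nu(h)$, and it stays silent if $\nu(h)=0$. Let $\nu'$ be the law of the type under this rule with a fresh signal.

Let $h$ be a history ending in a decision, and let $x$ be a cell of probability $P_x$. The next increments of the $N$ agents are independent of each other and of all decisions taken so far. Hence

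$$
\mathbb E|\nu(h,x)-\nu(h)P_x|\le N^{-1/2}.
$$

Appending a decision drawn from the same conditional law does not increase the $\ell^1$-distance between two laws of histories. Appending an increment increases it by at most the sum of the above discrepancies. By induction, the expected $\ell^1$-distance between $\nu$ and $\nu'$ tends to zero as $N\to\infty$, uniformly over policies.

Define an ALOHA policy on consecutive windows as follows. For each window, the shared seed independently selects one of two modes.

- With probability $1-\gamma$, it supplies a fresh copy of $\nu$, and all agents follow the corresponding rule.
- With probability $\gamma$, each agent sends one packet in a uniformly chosen slot.

For large $m$ and $N$, the load is at most $(1-\gamma)(1+\gamma/2)\rho+\gamma/H$. This is at most $\rho$, since we may assume $H\ge2/\rho$.

*Step 4: the losses agree.* We compare the law of the pair (sender's type, $R$) in the two systems with a reference law. In the reference law, $\nu$ is drawn first and the type is drawn from $\nu$. If the type has slot set $S$, then $R\subseteq S$ satisfies

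$$
\mathbb P(Q\subseteq R)=e^{-d\omega(Q)}\quad\text{for }Q\subseteq S .
$$

This is the pattern produced by a Poisson number of independent interferers with mean $d$.

The sender has more than $b$ packets with probability at most $CH/b$ under the reference law. Choose $b$ so that this is much smaller than $\gamma$. For at most $b$ packets, inclusion–exclusion bounds the $\ell^1$-distance between two laws of $R$ by $4^b$ times the largest difference between their values of $\mathbb P(Q\subseteq R)$.

In the original system, the window contains more than $Nd^{1/8}$ packets with probability at most $CHd^{-1/8}$. Otherwise, apply Lemma 2 with $\beta$ much smaller than $4^{-b}\gamma$ and with the worst set $Q_j$ for each sender. For large $d$, the original law is thus within $\gamma$ of the reference law in total variation.

In the first mode of the ALOHA policy, a receiver of degree $D$ has

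$$
\mathbb P(Q\subseteq R)=(1-\omega'(Q))^D,
$$

where $\omega'$ is computed from $\nu'$. By Step 3, $d\max_Q|\omega'(Q)-\omega(Q)|\to0$ in mean as $N\to\infty$. Moreover, $(1-x)^D-e^{-dx}\to0$ as $d\to\infty$, uniformly for $x\in[0,1]$ and $|D-d|\le d^{2/3}$. For these degrees, the laws in the two systems are within $4\gamma$ of each other, including the second mode.

In both systems $B$ is a Gaussian random walk, and $|\tilde e_s|\le2\max_r|B_r|$, which has fourth moment at most $CH^2$. The expectations in (11) therefore differ between the systems by at most $CH\sqrt\gamma$. By the choice of $\gamma$, (11) also holds for the ALOHA policy whenever $|D-d|\le d^{2/3}$.

*Step 5: joining the windows.* Under the ALOHA policy, $e_0$ is independent of $(B,R)$. By (10),

$$
\|e_W\|_2\le\|\tilde e_W\|_2+\sqrt{\mathbb E[I_W]}\,\|e_0\|_2. \tag{12}
$$

For $|D-d|\le d^{2/3}$, iterating (12) with (11) gives $\mathbb E[e_0^2]\le C\sqrt H$ in every window. Applying (10) and (11) once more,

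$$
c(D)\le\Big(\sqrt{J+C\eta}+CH^{-1/4}\Big)^2+\frac1{2d}\le J+C\eta .
$$

For any $D$, the second mode ensures $1-\mathbb E[I_W]\ge\gamma(1-1/W)^D\ge\gamma e^{-D/d}$. Then (12) gives $c(D)\le CH\gamma^{-2}e^{2D/d}$. Since $H$ and $\gamma^{-1}$ are bounded independently of $d$, the degrees with $|D-d|>d^{2/3}$ contribute $o(1)$ to $\bar J$. Hence $J_A\le J+C\eta$. ∎

## 5. Performance Comparison

### 5.1 Neighbor Tracking

**Corollary 1.** *Fix $\rho>0$ and let Assumptions 1–3 hold. In each of the following cases, w.h.p. a policy of the form (4) has lower cost than every TTC policy with load at most $\rho$, by a margin independent of $d$:*

*(a) $\theta\le1/4$, with ETC load at most $\rho$;*

*(b) $\theta$ sufficiently small in terms of $\rho$, with ETC load at most $\rho/3$;*

*(c) $\theta\le1/100$, with ETC load at most $0.15$.*

*Proof.* The minimum in $\Psi(\rho)$ is attained at $G=\min\{\rho,G_*\}<0.77$, where $p<0.54$. The ratio

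$$
\frac{e^G-\frac12}{\varphi(G)}=\frac{3(1+p)^2}{1+6p+p^2}
$$

decreases in $p$ and exceeds $1.57$ at $p=0.54$. Since $c_{1/4}<1.569$, Theorems 1 and 2 give (a).

For (b), note that $\varphi(x)\le e^x-5/6$. Hence $3\varphi(G/3)\le3e^{G/3}-5/2<e^G-1/2$, so $\Phi(\rho/3)<\Psi(\rho)$.

For (c), we have $\Phi(0.15)<2.103$, whereas $\Psi(\rho)/c_{0.01}\ge e^{G_*}/c_{0.01}>2.11$. ∎

Table 1 lists the limiting costs. Theorem 2 allows $\theta=1$, so the last row also applies to the complete graph. There, round-robin TDMA costs $1/(2\rho)$ and wins at high loads, in line with the earlier comparisons. The ranking changes on sparse random graphs because TTC becomes more expensive while the cost of (4) stays the same.

**Table 1.** Normalized cost as $d\to\infty$.

| Load bound $\rho$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| TDMA, complete graph | 5.00 | 2.00 | 1.00 | 0.50 |
| Optimal TTC, $\theta\to0$ | 6.05 | 3.14 | 2.30 | 2.16 |
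| ETC rule (4), any $\theta$ | 2.66 | 1.67 | 1.39 | 1.36 |

### 5.2 Closed-Loop Consensus

Now let the packets carry the states $x_j$ of single-integrator agents under the consensus law

$$
dx_i=u_i\,dt+dv_i,\qquad u_i=-\kappa\sum_{j\in\mathcal N_i}(x_i-\hat x_{ij}),\qquad x(0)=0,
$$

where $\hat x_{ij}$ is the last received state. Agent $j$ can still evaluate (4), since it knows $v_j=x_j-\int u_j\,dt$.

We use the running cost $|Lx|^2+|u|^2/\kappa^2$. Under perfect information, $u=-\kappa Lx$ is optimal for it, with average cost $\operatorname{tr}L/\kappa$; compare Cao and Ren (2010). The normalized cost caused by the network is

$$
J_\kappa=\frac1{Nd}\Big(\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E\Big[|Lx|^2+\frac{|u|^2}{\kappa^2}\Big]dt-\frac{\operatorname{tr}L}\kappa\Big).
$$

**Theorem 4.** *The cost bounds of Theorems 1 and 2(a), and hence Corollary 1, hold with $J_\kappa$ in place of $J$ for all sufficiently small $\kappa>0$. The admissible range of $\kappa$ depends on the graph and on the parameters of those statements, but not on the TTC policy.*

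*Proof.* Constants may now depend on the graph. Put $\zeta_i=\sum_{j\in\mathcal N_i}(x_j-\hat x_{ij})$, so that $u=-\kappa(Lx+\zeta)$. Itô's formula gives

$$
\int_0^M\mathbb E\Big[|Lx|^2+\frac{|u|^2}{\kappa^2}\Big]dt
=\int_0^M\mathbb E|\zeta|^2dt+\frac{M\operatorname{tr}L-\mathbb E[x(M)^\top Lx(M)]}\kappa. \tag{13}
$$

*TTC.* Given the schedule, the loop is linear, so $\zeta_i(t)=\sum_l\int_0^th_{il}(t,s)\,dv_l(s)$ with deterministic kernels. After a unit impulse in $x_l$, all states and copies remain in $[0,1]$. Hence the states move by $O(\kappa)$ within time $H$. Uniformly over schedules and for $t-s\le H$,

$$
h_{il}(t,s)=\mathbf 1\{l\in\mathcal N_i,\ A_{il}(t)>t-s\}+O(\kappa).
$$

The Itô isometry gives

$$
\mathbb E[\zeta_i^2]\ge\sum_{j\in\mathcal N_i}\mathbb E[\min\{A_{ij},H\}]-O(\kappa).
$$

If $J_\kappa<\infty$, then $\mathbb E[x(M)^\top Lx(M)]$ is bounded along a sequence $M\to\infty$, because $x^\top Lx\le C|Lx|^2$. The lower bound follows from (13) and (1).

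*ETC.* Let $\zeta_i^0=\sum_{j\in\mathcal N_i}e_{ij}$. Changing the signs of $v_j$ and $y_j(0)$ preserves their law and the entire schedule. So the cross terms in $\mathbb E|\zeta^0|^2$ vanish, and its long-run average is $NdJ$. Furthermore,

$$
\zeta_i(t)-\zeta_i^0(t)=\sum_{j\in\mathcal N_i}\int_0^t\mathbf 1\{A_{ij}(t)>t-s\}\,u_j(s)\,ds .
$$

Whatever the past, each link delivers a fresh packet within a fixed time with probability bounded away from zero. Given the history up to time $s$, the indicator therefore has mean at most $Ce^{-(t-s)/C}$. Let $\bar u$ be the supremum of $\|u(s)\|_2$ over a finite horizon. On that horizon, $\|\zeta^0\|_2\le C$ and $\|\zeta-\zeta^0\|_2\le C\bar u$.

Variation of constants gives

$$
Lx(t)=\int_0^te^{-\kappa L(t-s)}L\,\big(dv(s)-\kappa\zeta(s)\,ds\big),
$$

so $\|Lx\|_2\le C(\kappa^{-1/2}+1+\bar u)$. Hence $\bar u\le C\kappa(\kappa^{-1/2}+1+\bar u)$. For small $\kappa$ this gives $\bar u=O(\sqrt\kappa)$, uniformly in the horizon. By (13), $J_\kappa\le J+O(\sqrt\kappa)$. ∎

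## 6. Conclusion

For neighbor tracking without relaying, the advantage of TDMA at high loads depends on the topology. On random graphs of large degree with small link probabilities, no time-triggered schedule improves on periodic sampling with slotted ALOHA. Event triggering then saves at least two thirds of the load, collisions included. It remains superior at equal load for link probabilities up to 1/4, and both comparisons extend to consensus with small gain. On sparse Erdős–Rényi graphs of large degree, even central state-aware scheduling can be replaced by a local trigger without feedback, at a vanishing loss in tracking cost.

Theorem 3 does not give the optimal trigger in closed form, and we do not claim that rule (4) is optimal. Finding that trigger remains open, as does the comparison when packets may be relayed or when links are strongly correlated.
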